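\documentclass[12pt]{article}
\usepackage{mathpazo,amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}

\newcommand{\RR}{\mathbb R}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\Id}{\operatorname{Id}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A short proof of the linear convergence of the
circumcentered--reflection method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Behling, Bello Cruz and Santos showed that the circumcentered--reflection
method converges linearly to the projection of its starting point onto an
intersection of finitely many affine subspaces. We derive their theorem, with
the same rate constant, from one Cauchy--Schwarz estimate and without the
theory of averaged operators. The same estimate gives a second rate, which
does not depend on the order of the reflections.

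\medskip\noindent
\textbf{Keywords:} circumcenter; reflection; best approximation problem;
linear convergence.
\end{abstract}

\section{Introduction}

Let $U_1,\ldots,U_m$ be affine subspaces of $\RR^n$ whose intersection $S$ is
nonempty. Given $x\in\RR^n$, the \emph{best approximation problem} asks for
the orthogonal projection $P_S(x)$. We wish to find it using only the
projections $P_{U_i}$, or the reflections $R_{U_i}\coloneqq 2P_{U_i}-\Id$.

The circumcentered--reflection method (CRM) was introduced for this purpose by
Behling, Bello Cruz and Santos, for two sets in \cite{BBS1} and for any number
of sets in \cite{BBS2}. Put
\[
x^{(0)}\coloneqq x,\qquad x^{(i)}\coloneqq R_{U_i}(x^{(i-1)})
\quad (i=1,\ldots,m).
\]
One step of CRM moves $x$ to the point $C(x)$ specified by two requirements:

\smallskip
\noindent\textbf{(a)} $C(x)\in W_x\coloneqq\aff\{x^{(0)},\ldots,x^{(m)}\}$;

\noindent\textbf{(b)} $\|C(x)-x^{(i)}\|$ has the same value for all
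$i=0,\ldots,m$.
\smallskip

The main result of \cite{BBS2}, Theorem~3.3, says that $C^k(x)\to P_S(x)$ with
a linear rate $r_A<1$, where $r_A$ is the contraction factor of a certain
operator $A$ with $A(x)\in W_x$. Most of the work lies in proving $r_A<1$. It
is shown there that $A$ is firmly nonexpansive, its fixed points are
identified, and a Fej\'er-type inequality is combined with compactness.
Bauschke, Ouyang and Wang later obtained the theorem within a general theory
of circumcentered isometry methods, again through averaged operators; see
\cite[Proposition~2.10 and Theorem~4.15]{BOW1} and \cite[Theorem~5.6]{BOW2}.
A more direct argument is known for a different method, the parallel variant
of Barros, Behling, Guigues and Santos \cite[Lemmas~3.4 and~3.5]{BBGS}. It
applies an error bound at $x$, and it relies on every reflection being taken
at $x$ itself, which is not the case in CRM.

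Our observation is that the error bound should be applied at the \emph{new}
point. Moving each projection to the other side of a scalar product makes it
act on that point, and the composed reflections then drop out because they
preserve norms. This gives $r_A<1$ in one line, with no use of averagedness,
fixed point sets or Fej\'er monotonicity. In another line it gives a linear
rate for CRM that involves no auxiliary operator at all. From
\cite{BBS1,BBS2} we keep the description of $C(x)$ as a projection onto $W_x$
and, to reach the constant $r_A$, the comparison of $C(x)$ with $A(x)$. Both
are proved below, so the argument depends on none of the cited results.

Section~2 contains the estimate and Section~3 the convergence theorem.
Section~4 collects remarks that are not needed for the proof.

\section{On an auxiliary inequality}

Projections, reflections and conditions (a) and (b) do not depend on the
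choice of origin, so we place the origin at the solution of the problem. Then
\emph{the $U_i$ are linear subspaces and the starting point lies in
$S^\perp$}. The reflections are now linear isometries, and therefore, for
every $x$,
\begin{equation}\label{sphere}
\|x^{(i)}\|=\|x\|\qquad(i=0,\ldots,m).
\end{equation}

Write $p_i\coloneqq P_{U_i}(x^{(i-1)})$ for $i=1,\ldots,m$, and let $B$ be the
closed unit ball of $S^\perp$. The linear operator and the rate of
\cite[Section~2]{BBS2} are
\[
A(x)\coloneqq\frac1{2m}\sum_{i=1}^m(x+p_i),\qquad
r_A\coloneqq\sup_{y\in B}\|A(y)\|.
\]
We also use the constant
\[
\beta\coloneqq\sup_{y\in B}\ \min_{1\le i\le m}\|P_{U_i}(y)\|.
\]
It is a form of the classical error bound (linear regularity) constant
\cite{BB}; for $S\neq\RR^n$, the number $\sqrt{1-\beta^2}$ is called the
inclination in \cite{BGM}. Both $r_A$ and $\beta$ are determined by the
directions of the $U_i$, so they do not depend on the starting point.

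\begin{lemma}\label{aux}
Let $x,y\in S^\perp$. Then:
\begin{description}
\item[(i)] $\beta<1$;
\item[(ii)] $p_1,\ldots,p_m$ and $A(x)$ lie in $W_x$, and
$W_x\subset S^\perp$;
\item[(iii)] $\langle p_i,y\rangle\le\|x\|\|y\|$ for every $i$, and
$\langle p_i,y\rangle\le\beta\|x\|\|y\|$ for at least one $i$;
\item[(iv)] $r_A\le 1-\frac{1-\beta}{2m}<1$.
\end{description}
\end{lemma}

\begin{proof}
\textbf{(i)} A nonzero vector of $B$ lies outside some $U_i$, so $P_{U_i}$
strictly shortens it. Since $B$ is compact, the supremum is attained, and thus
it is less than $1$.

\noindent\textbf{(ii)} The point $p_i$ is the midpoint of $x^{(i-1)}$ and
$x^{(i)}$, and $A(x)$ is a convex combination of $x$ and the $p_i$. Each step
$x^{(i)}-x^{(i-1)}$ lies in $U_i^\perp\subset S^\perp$, so all the $x^{(i)}$
lie in $S^\perp$.

\noindent\textbf{(iii)} By the symmetry of $P_{U_i}$, the Cauchy--Schwarz
inequality and \eqref{sphere},
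\[
\langle p_i,y\rangle=\langle x^{(i-1)},P_{U_i}(y)\rangle
\le\|x\|\,\|P_{U_i}(y)\|.
\]
The last factor never exceeds $\|y\|$. By the definition of $\beta$, it is at
most $\beta\|y\|$ for some $i$.

\noindent\textbf{(iv)} By (ii), we may take $y=A(x)$ in (iii). Then
\[
\|y\|^2=\frac1{2m}\sum_{i=1}^m\bigl(\langle x,y\rangle
+\langle p_i,y\rangle\bigr)\le\frac{2m-1+\beta}{2m}\,\|x\|\|y\|.
\]
Hence $\|A(x)\|\le\bigl(1-\frac{1-\beta}{2m}\bigr)\|x\|$ for all
$x\in S^\perp$.
\end{proof}

\section{Convergence analysis of CRM}

With our choice of origin, the circumcenter is the point of least norm in
$W_x$. This fact is due to Behling, Bello Cruz and Santos
\cite[Lemma~3.1]{BBS2}. The proof below gives existence and uniqueness
together.

\begin{lemma}\label{center}
Exactly one point satisfies {\rm(a)} and {\rm(b)}, namely $C(x)=P_{W_x}(0)$.
Moreover, $\langle w,C(x)\rangle=\|C(x)\|^2$ for all $w\in W_x$.
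\end{lemma}

\begin{proof}
Let $c\in W_x$. By \eqref{sphere},
$\|c-x^{(i)}\|^2=\|c\|^2+\|x\|^2-2\langle x^{(i)},c\rangle$. So $c$ satisfies
(b) if and only if $\langle\cdot,c\rangle$ is constant on $W_x$, that is,
$\langle w-c,c\rangle=0$ for all $w\in W_x$. This condition characterizes
$c=P_{W_x}(0)$.
\end{proof}

We can now prove the theorem, which we state in the original coordinates.

\begin{theorem}\label{main}
Let $U_1,\ldots,U_m$ be affine subspaces of $\RR^n$ with nonempty intersection
$S$. Then $r_A<1$ and $\beta<1$. For every $x\in\RR^n$, the {\rm CRM} sequence
$\{C^k(x)\}$ is well defined and
\[
\|C^{k+1}(x)-P_S(x)\|\le\min\{r_A,\beta\}\,\|C^k(x)-P_S(x)\|
\qquad(k\ge0).
\]
In particular, $\|C^k(x)-P_S(x)\|\le r_A^k\,\|x-P_S(x)\|$.
\end{theorem}

\begin{proof}
Place the origin at $P_S(x)$, as in Section~2. The constants are less than $1$
by Lemma~\ref{aux}, and $C$ is well defined by Lemma~\ref{center}. By
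induction, it suffices to show that for every $x\in S^\perp$ the point
$c\coloneqq C(x)$ lies in $S^\perp$ and satisfies
$\|c\|\le\min\{r_A,\beta\}\|x\|$.

By Lemma~\ref{aux}(ii), $c\in W_x\subset S^\perp$. Since $A(x)\in W_x$ and $c$
has least norm in $W_x$,
\[
\|c\|\le\|A(x)\|\le r_A\|x\|.
\]
This already proves \cite[Theorem~3.3]{BBS2}. For the rate $\beta$, take $y=c$
in Lemma~\ref{aux}(iii). As $p_i\in W_x$, Lemma~\ref{center} gives, for a
suitable $i$,
\[
\|c\|^2=\langle p_i,c\rangle\le\beta\|x\|\|c\|.\qedhere
\]
\end{proof}

\section{Outlook}

The proof of the rate $\beta$ does not involve $A$. A reader who wants only
linear convergence can therefore omit that operator, together with
Lemma~\ref{aux}(iv). Since $\beta$ is symmetric in the subspaces, this rate
persists if the order of the reflections changes at every iteration. It is the
same rate that \cite[Lemma~3.5]{BBGS} yields for the parallel method when the
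best error bound constant is used.

The question of convergence in Hilbert spaces was raised in
\cite[Section~4]{BBS2}. We used the finite dimension of the space only in
Lemma~\ref{aux}(i), as $W_x$ is finite dimensional in any case. Thus
Theorem~\ref{main} holds for closed subspaces of a real Hilbert space whenever
$\beta<1$. By a standard argument (compare \cite[Theorem~5.19]{BB}), this is
so if $U_1^\perp+\cdots+U_m^\perp$ is closed. Indeed, the sum then equals
$S^\perp$, and the open mapping theorem gives $K\ge1$ such that every
$y\in S^\perp$ can be written as $\sum_i v_i$ with $v_i\in U_i^\perp$ and
$\sum_i\|v_i\|\le K\|y\|$. Hence
\[
\|y\|^2=\sum_{i=1}^m\langle y-P_{U_i}(y),v_i\rangle
\le K\|y\|\max_i\|y-P_{U_i}(y)\|,
\]
and Pythagoras gives $\beta^2\le1-K^{-2}$.

Finally, the factor $\beta$ can be attained in a single step. Let
$U_1,U_2,U_3$ be the lines through the origin of $\RR^2$ at angles
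$\theta,0,-\theta$, where $0<\theta\le\pi/4$. Every line through the origin
makes an angle of at least $\theta$ with $U_1$ or with $U_3$, so
$\beta\le\cos\theta$. For $x\in U_1$ we have $x^{(1)}=x$ and
$x^{(3)}=x^{(2)}$, so $C(x)=P_{U_2}(x)$ has norm $\|x\|\cos\theta$. We do not
claim that $\min\{r_A,\beta\}$ is the sharp asymptotic rate. For two
subspaces, with the method started in the second one, the exact contraction
factor was found by Bello-Cruz \cite{BC}.

\end{document}
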